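# Tuning the smoothly clipped absolute deviation method in high dimensions without a noise level

Claude

*Autonomous unpublished manuscript*

## Summary

Tuning parameter selectors for the smoothly clipped absolute deviation method usually rely on a noise level, and they can fail when the errors are dependent. We propose a selector that is computed from the solution path alone. Suppose that the true and fitted models have at most $K$ variables, and that the penalised problem is strongly convex, with a smooth loss, in sparse directions. We prove that, with probability at least $1-C\omega$, the selected estimator is at most a constant times as far from the oracle estimator as the best point of the path. This inequality has no remainder term and needs no condition on signal strength. The index $\omega$ tends to zero if $K$ is of smaller order than the number of covariates and the scores of the irrelevant covariates, on their Efron–Stein scale, obey a nondegenerate central limit theorem in each fixed dimension. Unknown heteroscedasticity and strong dependence are allowed. We also show that no information criterion with a nonrandom penalty coefficient has this guarantee, and that no selector has it if the dimension is fixed or the curvature is below a sharp threshold.

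*Some key words:* BIC; Dependent errors; Efron–Stein inequality; Lasso; Oracle inequality; Smoothly clipped absolute deviation.

## 1. Introduction

The smoothly clipped absolute deviation, or SCAD, method of Fan & Li (2001) can reproduce the oracle estimator, which is the fit that uses exactly the relevant covariates. When some coefficients are too small for this to happen, a well-chosen tuning parameter still gives an accurate estimator (Feng & Zhang, 2019). Both statements concern an ideal tuning parameter. The practical question is whether the data can find one that does about as well.

For a fixed number of covariates, Wang et al. (2007) proved that BIC tuning recovers the true model, whereas generalised crossvalidation overfits. Wang et al. (2009), Fan & Tang (2013) and Wang et al. (2013) treated growing dimensions by enlarging the penalty. These results assume independent errors and a lower bound on the signal. Pivotal and bootstrap calibrations (Belloni et al., 2011; Lederer & Vogt, 2021; Sardy et al., 2026) avoid estimating a variance, but use independence to determine the size of the noise. The lasso selector of Chichignoud et al. (2016) allows correlated errors. However, it needs a bound on a design constant, and it matches an upper bound for the error rather than the error attainable on the observed path.

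We show that, when there are many irrelevant covariates, the selector need not be told anything about the noise. Under a cap on model size, a sparse convexity condition and a nondegeneracy condition on the scores, our selector $\hat\lambda$ satisfies

$$\|\hat\beta_{\hat\lambda}-\hat\beta^o\|\le C\inf_\lambda\|\hat\beta_\lambda-\hat\beta^o\|$$

with probability tending to one, where $\hat\beta^o$ is the oracle estimator. Since there is no additive term, the selector returns the oracle estimator exactly when the path contains it. Otherwise it inherits the best rate available on the path. The result covers general estimating functions and the lasso, and to our knowledge no earlier selector has such a guarantee under unknown dependence.

The form of the criterion comes from Goldenshluger & Lepski (2011), whose rule uses a known bound on the stochastic error. Rules without a noise level are familiar in inverse problems. There they fail in the worst case (Bakushinskii, 1984), and their optimality for linear estimators rests on conditions on both noise and signal (Bauer & Reiß, 2008; Kindermann & Neubauer, 2008). The idea of reading the noise from a sudden growth in model size is due to Birgé & Massart (2007).

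Our main probabilistic tool says that the largest noise scores cannot stand far above the next largest. Related phenomena are known for normal vectors; see Ding et al. (2015) and the preprint *Near-optimal clusters in dependent Gaussian vectors* (arXiv:2612.44832). Boucheron & Thomas (2012) applied the Efron–Stein inequality to order statistics of independent samples. The bound proved here needs neither normality nor independent coordinates.

## 2. The Method and the Path Criterion

Consider the regression model $Y=X\beta+\epsilon$, in which $X$ is $n\times d$ and $d$ may exceed $n$. The SCAD objective is

$$\frac1{2n}\|Y-Xb\|^2+\sum_{j=1}^dp_\lambda(|b_j|),\tag{2.1}$$

where $p_\lambda(0)=0$, $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a>2$. With the score $U(b)=X'(Y-Xb)/n$, its stationary points solve

$$U_j(b)=p'_\lambda(|b_j|)\,\mathrm{sgn}(b_j)\quad(b_j\ne0),\qquad |U_j(b)|\le\lambda\quad(b_j=0).\tag{2.2}$$

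Unless least squares is specified, $U$ may be any estimating function.

Put $q=a/(a-1)$ and fix a largest model size $K$. A *path* is a family $\{\hat\beta_\lambda:\lambda\in\Lambda\}$ of solutions of (2.2), each with at most $K$ nonzero entries, such that $\hat\beta_\lambda=0$ for $\lambda\ge\max_j|U_j(0)|$. The set $\Lambda$ is either $[\lambda_{\min},\infty)$ or a grid $\{\lambda_{\min}q^{i/J}:i=0,1,\dots\}$ with $J$ a positive integer. Thus $q\lambda\in\Lambda$ whenever $\lambda\in\Lambda$. The endpoint $\lambda_{\min}>0$ may depend on the data; typically one lowers $\lambda$ until the model size would exceed $K$.

The usual selectors minimise

$$\mathrm{GIC}_\lambda=\log\big(\|Y-X\hat\beta_\lambda\|^2/n\big)+\kappa_n\mathrm{DF}_\lambda/n.\tag{2.3}$$

Here $\mathrm{DF}_\lambda$ is the model size or the trace formula used by Wang et al. (2007). The latter is at most the model size, with equality when no selected coefficient is shrunk. Taking $\kappa_n=\log n$ gives BIC.

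Our selector instead measures how far a fit is from being unshrunk. Let

$$\psi_\lambda(t)=\min\{|t|,(a\lambda-|t|)_+\},\qquad D(\lambda)=\|\psi_\lambda(\hat\beta_\lambda)\|,$$

with $\psi_\lambda$ applied to each entry. Then $D(\lambda)$ is the distance from $\hat\beta_\lambda$ to the set of vectors whose entries are zero or at least $a\lambda$ in magnitude. The *path criterion* is

$$\mathrm{PC}_\lambda=D(\lambda)+\sup_{\mu\in\Lambda,\ q\mu<\lambda}\big\{\|\hat\beta_\lambda-\hat\beta_{q\mu}\|-D(\mu)\big\}_+,\tag{2.4}$$

where an empty supremum is zero. The first term detects noise variables, which enter with small coefficients. The second detects signals that are lost when $\lambda$ is too large.

We denote a minimiser of (2.4) by $\hat\lambda$. One always exists on a grid. For least squares under (3.1) below, one also exists on a half-line. The criterion involves no variance estimate, penalty coefficient or design constant.

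## 3. Theoretical Results

### 3.1. Notation and conditions

Let $\mathcal S_T$ be the true model, of size $d_0\le K$. The oracle estimator $\hat\beta^o$ vanishes outside $\mathcal S_T$ and solves $U_j(\hat\beta^o)=0$ for $j\in\mathcal S_T$. We call $z=U(\hat\beta^o)$ the vector of noise scores.

Write $\|x\|_{(k)}$ for the Euclidean norm of the $k$ entries of $x$ that are largest in magnitude, and put $R_k=k^{-1/2}\|z\|_{(k)}$. This sequence is nonincreasing. The error, the shrinkage bias and the excess noise at $\lambda$ are

$$e(\lambda)=\|\hat\beta_\lambda-\hat\beta^o\|,\qquad B(\lambda)=\|\psi_\lambda(\hat\beta^o)\|,\qquad N_k(\lambda)=\|(|z|-\lambda)_+\|_{(k)}.$$

*Condition 1.* There are constants $\Phi\ge\phi>1/(a-1)$ and an integer $m$, with $2K\le m\le d$, such that any two vectors $b_1,b_2$ among $\hat\beta^o$ and the $\hat\beta_\lambda$ satisfy

$$(b_1-b_2)'\{U(b_2)-U(b_1)\}\ge\phi\|b_1-b_2\|^2,\qquad\|U(b_1)-U(b_2)\|_{(m)}\le\Phi\|b_1-b_2\|.$$

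*Condition 2.* The vector $z$ is distributed as a square-integrable function of finitely or countably many independent variables $\xi_1,\xi_2,\dots$. If $z^{(i)}$ denotes its value when $\xi_i$ is replaced by an independent copy, then

$$v=\max_j(Ez_j)^2+\tfrac12E\Big\{\max_j\sum_i(z_j-z_j^{(i)})^2\Big\},\qquad\omega=\frac{v}{(ER_K)^2}$$

are positive and finite.

*Condition 3.* As $n\to\infty$, $K/d\to0$. Moreover, there is a $c>0$ such that, for every fixed $r$ and every sequence of sets $J_n$ of $r$ indices outside $\mathcal S_T$, each weak limit point of $v^{-1/2}z_{J_n}$ is normal with all covariance eigenvalues at least $c$.

For least squares, Condition 1 holds if

$$\text{all principal submatrices of }X'X/n\text{ of order at most }2m\text{ have eigenvalues in }[\phi,\Phi],\tag{3.1}$$

with $\phi>1/(a-1)$. This is the sparse Riesz and sparse convexity setting of Zhang (2010). Any $\phi>0$ is admissible if $a$ is large enough.

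Condition 2 mainly serves to define $v$, an Efron–Stein bound for the second moment of a single score. The index $\omega$ is small when the largest scores are much larger than a typical score. Condition 3 is used only to make $\omega$ tend to zero, and it is verified in §5.

Throughout, $a$, $\phi$ and $\Phi$ are fixed. Unless stated otherwise, $C$ denotes constants depending only on them. All proofs are in the Appendix.

### 3.2. The failure of information criteria

Consider $\nu$ subjects with $\nu$ measurements each, so that $n=\nu^2$. There are $d=\lfloor\nu^{1/2}\rfloor$ covariates, constant within subjects, with $X'X=nI$, and only $\beta_1$ is nonzero. The errors are jointly normal with mean zero and unit variance. They are independent between subjects and have correlation $\varrho$ within subjects. Take $K=2$ and the whole least squares path down to that model size.

**Theorem 1.** *In this setting, for every nonrandom sequence $\kappa_n\ge0$ there are sequences $\beta_1$ and $\varrho\in\{0,1/2\}$ such that, with probability tending to one, the path contains $\hat\beta^o$ but minimising (2.3) does not return it.*

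The theorem covers the high-dimensional versions of BIC, since $\kappa_n$ may depend on $d$. The difficulty is that the residual variance does not reveal the size of the scores. Conditions 1–3 hold in this setting, so by Theorem 2 below the path criterion succeeds.

### 3.3. The oracle inequality

We first show that the noise scores have no large gaps.

**Lemma 1.** *Under Condition 2, $\mathrm{var}(R_k)\le2v$ for $k\le d$, and $ER_k-ER_{2k}\le6v^{1/2}$ for $2k\le d$.*

Neither the dimension nor the correlation between scores enters the constants. When $\omega$ is small, the lemma makes $R_k$ vary slowly at all scales up to $K$.

**Lemma 2.** *Let $0<\theta<1$, and let $L\ge2$ be a power of two with $LK\le d$. Under Condition 2, the event*

$$\mathcal E(\theta,L)=\{R_{Lk}\ge\theta R_k\text{ for }k=1,\dots,K\}$$

*has probability at least $1-C\omega$, where $C$ depends only on $\theta$ and $L$. If Condition 3 also holds, then $\omega\to0$.*

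The next two lemmas are deterministic.

**Lemma 3.** *Under Condition 1, for $\lambda,\mu\in\Lambda$,*

$$e(\lambda)\le C\{B(\lambda)+N_K(\lambda)\},\tag{3.2}$$

$$B(\lambda)+D(\lambda)+N_m(\lambda)\le Ce(\lambda),\tag{3.3}$$

$$e(\lambda)\le C\{B(\lambda)+D(\lambda)+N_K(q\lambda)\},\tag{3.4}$$

$$\|\hat\beta_\lambda-\hat\beta_\mu\|\le C\{D(\lambda)+D(\mu)\}\qquad(\mu\le\lambda\le q\mu).\tag{3.5}$$

Upper bounds like (3.2) are known (Feng & Zhang, 2019), and (3.3) is a converse. Inequality (3.4) says that the observable $D(\lambda)$ accounts for all the noise except the part above $q\lambda$. On the event of Lemma 2 that part is negligible, which leads to the following result.

**Lemma 4.** *Let $\theta=(1+1/q)/2$. There is a power of two $L=L(a,\phi,\Phi)$ such that, if Condition 1 holds with $m\ge LK$ and $\mathcal E(\theta,L)$ occurs, then*

$$\mathrm{PC}_\lambda\le Ce(\lambda),\qquad e(\lambda)\le C\{\mathrm{PC}_\lambda+e(\mu)\}\qquad(\lambda,\mu\in\Lambda).$$

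Hence $e(\hat\lambda)\le C\{\mathrm{PC}_\mu+e(\mu)\}\le Ce(\mu)$ for every $\mu\in\Lambda$. Together with Lemma 2, this proves the main theorem.

**Theorem 2.** *There are constants $L$ and $C$, depending only on $a$, $\phi$ and $\Phi$, with the following property. Suppose that $d_0\le K$, $LK\le m\le d$ and Condition 2 holds. Outside an event of probability at most $C\omega$, Condition 1 implies*

$$\|\hat\beta_{\hat\lambda}-\hat\beta^o\|\le C\inf_{\lambda\in\Lambda}\|\hat\beta_\lambda-\hat\beta^o\|.\tag{3.6}$$

*Under Condition 3, the exceptional probability tends to zero.*

The exceptional event depends only on $z$. For least squares it is therefore the same for all coefficient vectors with support $\mathcal S_T$. The benchmark in (3.6) is the best tuning parameter for the realised data, chosen with knowledge of the true model.

The cap $K$ does not stop the least squares path before it reaches the useful values of $\lambda$. Call the signal *separated* if $\min_{j\in\mathcal S_T}|\hat\beta^o_j|\ge aR_1$. If $z\ne0$ and $\hat\beta^o$ has support $\mathcal S_T$, this is exactly the event that $\hat\beta^o$ solves (2.2) for some $\lambda$.

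**Corollary 1.** *Consider least squares under (3.1), with $z\ne0$ and $1\le d_0\le K/C$ for a sufficiently large $C$. Let $\lambda_0=R_1$ if the signal is separated, and $\lambda_0=2R_{d_0}$ otherwise. Then the path exists and is unique on $[\lambda_0,\infty)$. If $\Lambda$ contains this half-line and (3.6) holds, then $\hat\beta_{\hat\lambda}=\hat\beta^o$ for a separated signal, and in every case*

$$\|\hat\beta_{\hat\lambda}-\hat\beta^o\|^2\le Cd_0R_{d_0}^2.$$

For centred normal scores with variances at most $\sigma_n^2$, Jensen's inequality applied to $\exp\{z_j^2/(4\sigma_n^2)\}$ gives $ER_{d_0}^2\le4\sigma_n^2\log(2d/d_0)$. With independent normal errors, the last display is thus of the minimax order $d_0\log(d/d_0)/n$ (Raskutti et al., 2011).

### 3.4. The roles of curvature and dimension

Some lower bound on $\phi$ is unavoidable, and so is a growing dimension. In parts (i) and (ii) below, $\Lambda$ is any finite set chosen from the data, and $\hat\beta_\lambda$ is any solution of (2.2) with at most $K$ nonzero entries.

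**Theorem 3.** (i) *If Condition 1 is weakened to $\phi>1/a$, then Theorem 2 holds for a selector that uses only the candidates $(\lambda,\hat\beta_\lambda)$ and the constants $a,\phi,\Phi$.*

(ii) *Let $\phi<1/a$, $X'X=n\phi I$, $\epsilon\sim N(0,I)$, $K=1$ and $d\to\infty$. There is a choice of candidates for which every selector fails in the following sense: along some sequence of $\beta$, the oracle estimator is a candidate with probability tending to one, but the probability of returning it does not tend to one.*

(iii) *If $d$ is fixed, $K=d$, $X'X=nI$ and $\epsilon\sim N(0,I)$, every selector fails in the same sense on the full path $\lambda>0$.*

Thus $1/a$ is the exact curvature threshold for a guarantee of the form (3.6) over arbitrary candidates. The slightly stronger bound $1/(a-1)$ is what lets us use a criterion with no unspecified constant. Part (iii) is a contiguity argument of the kind used by Leeb & Pötscher (2008). It shows that the many irrelevant covariates are what make (3.6) possible.

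## 4. Approximate Models and the Lasso

The argument tolerates errors in the description of the scores, and it uses the penalty only through Lemma 3 and two elementary properties of $\psi_\lambda$.

**Theorem 4.** *Theorem 2 has the following variants, its other assumptions being retained.*

(i) *Suppose that $U(\hat\beta^o)=z+w$, where $z$ vanishes on $\mathcal S_T$ and satisfies Condition 2, and $w$ is arbitrary. Then (3.6) holds with $C\|w\|_{(m)}$ added to its right-hand side.*

(ii) *Suppose that Conditions 2 and 3 hold for a vector $z^*$ in place of $z$, and that $\max_j|z_j-z_j^*|=O_p(v^{1/2})$. Then, with probability tending to one, Condition 1 implies (3.6).*

(iii) *For the lasso penalty $p_\lambda(t)=\lambda t$, take $\psi_\lambda(t)=\min(|t|,\lambda)$ and $q=2$ in (2.4). Then Theorem 2 holds for any $\phi>0$.*

Part (i) covers the case in which no sparse model is true. Let $Y=f+\epsilon$ with a fixed design satisfying (3.1), and let $\mathrm{ME}(b)=\|Xb-f\|^2/n$. Let any fixed set $\mathcal S$ of at most $K$ covariates, with projection matrix $P$ and least squares fit $\hat\beta_{\mathcal S}$, play the role of $\mathcal S_T$.

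Take $z=X'(I-P)\epsilon/n$ and $w=X'(I-P)f/n$. Then $\|w\|_{(m)}^2\le\Phi\,\mathrm{ME}(\hat\beta_{\mathcal S})$. The triangle inequality and (3.1) give, with probability at least $1-C\omega$,

$$\mathrm{ME}(\hat\beta_{\hat\lambda})\le C\Big\{\inf_{\lambda\in\Lambda}\mathrm{ME}(\hat\beta_\lambda)+\mathrm{ME}(\hat\beta_{\mathcal S})\Big\}.$$

## 5. Examples

We verify the conditions on the scores, assuming $K/d\to0$ throughout. Condition 1 remains a separate assumption. Call a sequence of matrices *nondegenerate* if there is a $c>0$ such that, for each fixed $r$ and all large $n$, every principal submatrix of order $r$ indexed outside $\mathcal S_T$ has eigenvalues at least $c$. In the linear model, $z=\tilde X'\epsilon/n$, where $\tilde X$ is the residual of $X$ after projection on the relevant covariates.

*Example 1.* Suppose that $z$ is normal, $Ez_j^2\le\sigma_n^2$ for all $j$, and $\mathrm{cov}(z)/\sigma_n^2$ is nondegenerate. Write $z-Ez$ as a sum of independent, identically distributed normal vectors. As their number grows, the second term of $v$ tends to $\max_j\mathrm{var}(z_j)$. We may therefore take $v\le3\sigma_n^2$, and Conditions 2 and 3 hold. The order of $\sigma_n$ is arbitrary, so large clusters and long memory are allowed.

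*Example 2.* Let $\tilde X$ be nonrandom with uniformly bounded entries, and let $\tilde X'\tilde X/n$ be nondegenerate. Suppose that the errors are independent and centred, with uniformly integrable squares and variances bounded away from zero. Then $v=O(1/n)$, and Lindeberg's theorem gives Condition 3.

The same holds for centred stationary errors $\epsilon_i=G(\xi_i,\xi_{i-1},\dots)$, with the $\xi_i$ independent and identically distributed, under two assumptions. First, the spectral density is bounded away from zero. Second, the $L^2$ changes in $\epsilon_i$ caused by resampling $\xi_0$ are summable over $i$ (Wu, 2005). Minkowski's inequality then gives $v=O(1/n)$, and the normal limits follow by approximation with finitely dependent sequences.

*Example 3.* Let the rows of $X$ be independent $N(0,\Sigma_x)$ vectors, with the eigenvalues of $\Sigma_x$ bounded away from zero and infinity. Assume that $Y$ is conditionally independent of the irrelevant covariates given the relevant ones, and that the oracle residual sum of squares, SSE, is positive. Given $Y$ and the relevant covariates, the noise scores are centred normal, with covariance $\mathrm{SSE}/n^2$ times a Schur complement of $\Sigma_x$. Example 1 applies conditionally. The errors may have any dependence and need no moments, and least squares fits to single-index models are included.

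*Example 4.* In the partially linear model $Y=\Theta+X\beta+\epsilon$, profile least squares replaces $Y$ and $X$ by $(I-S_h)Y$ and $(I-S_h)X$, where $S_h$ is a smoothing matrix (Wang et al., 2007, §4). For nonrandom $X$, $\Theta$ and $S_h$, the vector $z$ is a linear function of $\Theta+\epsilon$. With normal errors, the moment and nondegeneracy conditions of Example 1 therefore suffice. The smoothing bias $Ez_j$ may be of the same order as the standard deviation of $z_j$.

*Example 5.* In a generalised linear model with fixed design, $U(b)=X'\{Y-g(Xb)\}/n$ and $\epsilon=Y-g(X\beta)$. Let $g$ have a bounded second derivative, and define $\tilde X$ by projection with weights $g'(x_i'\beta)$. Then $z=\tilde X'\{Y-g(X\hat\beta^o)\}/n$. For $z^*=\tilde X'\epsilon/n$, Taylor's theorem gives

$$\max_j|z_j-z_j^*|\le\sup|g''|\,\max_{i,j}|\tilde x_{ij}|\,\|X(\hat\beta^o-\beta)\|^2/(2n).$$

If $\tilde X$ and $\epsilon$ are as in Example 2 and $\|X(\hat\beta^o-\beta)\|^2=O_p(n^{1/2})$, then Theorem 4(ii) applies.

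## 6. Discussion

Under Conditions 1–3, a bound on the distance to the oracle estimator that is proved for any one point of the path also holds, up to a constant, for the selected point. The same applies to the exact oracle property.

The constants $L$ and $C$ obtained here are large, and $\omega$ typically decreases only logarithmically in $d/K$. We have not studied finite-sample performance, and we do not claim an improvement on BIC at moderate sample sizes with independent errors. Condition 1 also excludes nonsmooth losses and designs with strong common factors. It remains open whether the constant in (3.6) can be brought to $1+o(1)$.

## Appendix

### Proofs

We use the Efron–Stein inequality (Boucheron et al., 2013, Ch. 3). It states that a square-integrable function $F$ of independent variables satisfies $\mathrm{var}(F)\le\frac12\sum_iE(F-F^{(i)})^2$. It extends to countably many variables by martingale convergence. In particular, $Ez_j^2\le v$.

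*Proof of Theorem 1.* Here $u=X'Y/n\sim N(\beta,\tau I/n)$ with $\tau=1+(\nu-1)\varrho$. The solution of (2.2) is obtained coordinatewise. Its $j$th entry is zero if $|u_j|\le\lambda$, equals $u_j$ if $|u_j|\ge a\lambda$, and is always within $\lambda$ of $u_j$. For either value of $\varrho$, the oracle residual sum of squares is $n\{1+o_p(1)\}$, and $R_1=O_p\{(\tau\log d/n)^{1/2}\}$.

When $\kappa_n>(\log n)^2$, take $\varrho=0$ and $\beta_1=(\log n)^{3/4}n^{-1/2}$. Then $|u_1|/R_1\to\infty$ in probability, so the path contains $\hat\beta^o$ with probability tending to one. Moving from $\hat\beta^o$ to zero changes $n\,\mathrm{GIC}$ by at most $(\log n)^{3/2}\{1+o_p(1)\}-\kappa_n$. This is negative with probability tending to one.

When $\kappa_n\le(\log n)^2$, take $\varrho=1/2$ and $\beta_1=1$. Again $|u_1|/R_1\to\infty$. Let $t_1>t_2$ be the two largest of $|u_2|,\dots,|u_d|$. At $\lambda=t_2$ the first coefficient is unshrunk and one irrelevant variable is selected. The residual sum of squares falls by at least $n(t_1^2-t_2^2)=\tau G_n$, where $G_n$ is the top spacing of $d-1$ independent $\chi^2_1$ variables and has an exponential limit law. Thus $n\,\mathrm{GIC}$ changes by at most $\kappa_n-\tau G_n\{1+o_p(1)\}$. Since $\tau\ge n^{1/2}/2$, this is also negative with probability tending to one. □

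*Proof of Lemma 1.* Fix $l\le d$. Let $T$ and $T_i$ index the $l$ largest entries of $|z|$ and $|z^{(i)}|$, with ties broken by index. Put $W_i=\|(z-z^{(i)})_{T\cup T_i}\|$. Since $(z,z^{(i)})$ is exchangeable,

$$\sum_iEW_i^2\le2E\sum_{j\in T}\sum_i(z_j-z_j^{(i)})^2\le4lv.\tag{A1}$$

We have $\|z\|_{(l)}=\|z_T\|\le\|z^{(i)}\|_{(l)}+W_i$, and the same holds with the two vectors interchanged. Hence $|R_l-R_l^{(i)}|\le l^{-1/2}W_i$. The Efron–Stein inequality and (A1) give $\mathrm{var}(R_l)\le2v$.

Next let $F_j=(|z_j|-R_l)_+$. The vector $F$ vanishes outside $T$, so

$$\|F-F^{(i)}\|\le W_i+(2l)^{1/2}|R_l-R_l^{(i)}|\le(1+\sqrt2)W_i.$$

Applying the Efron–Stein inequality to each coordinate gives $\sum_j\mathrm{var}(F_j)\le2(1+\sqrt2)^2lv\le12lv$.

Also $0\le F_j\le|z_j|I(j\in T)$. The Cauchy–Schwarz inequality gives $(EF_j)^2\le v\,\mathrm{pr}(j\in T)$, and these bounds sum to $lv$. Therefore $E\|F\|^2\le13lv$.

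Finally, $|z_j|\le R_l+F_j$ implies $R_k\le R_l+k^{-1/2}\|F\|$. Taking $l=2k$ yields $ER_k-ER_{2k}\le(26v)^{1/2}$. □

*Proof of Lemma 2.* Write $M_k=ER_k$ and $\eta=(1-\theta)/4$. We may assume that $6v^{1/2}\log_2L\le\eta M_K$, since otherwise the bound is trivial for large $C$. Lemma 1 then gives $M_{Lk}\ge M_k-\eta M_K$ for $k\le K$.

For $t=0,1,\dots$, put $u_t=(1+\eta)^tM_K$, and group together the $k\le K$ with $u_t\le M_k<u_{t+1}$. Let $k_-$ and $k_+$ be the smallest and largest members of a nonempty group. By Chebyshev's inequality,

$$R_{k_-}\le(1+2\eta)u_t,\qquad R_{Lk_+}\ge(1-2\eta)u_t$$

with probability at least $1-4v/(\eta u_t)^2$. By monotonicity, these bounds imply $R_{Lk}\ge(1-4\eta)R_k=\theta R_k$ throughout the group. The failure probabilities sum over $t$ to at most $8\omega/\eta^3$.

Now assume Condition 3, and fix $x>0$ and $r$. Let $J$ be a uniformly chosen set of $r$ indices outside $\mathcal S_T$, independent of $z$. If $R_K\le xv^{1/2}$, then fewer than $K$ scores exceed $xv^{1/2}$ in magnitude. Hence

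$$\mathrm{pr}(R_K\le xv^{1/2})\le\mathrm{pr}\Big(\max_{j\in J}|z_j|\le xv^{1/2}\Big)+\frac{rK}{d-d_0}.$$

Bound the first term on the right by its value at the least favourable fixed set $J_n$. The vectors $v^{-1/2}z_{J_n}$ are tight, and each limit point is the sum of an $N(0,cI)$ vector and an independent vector. The upper limit of that term is therefore at most $\mathrm{pr}\{|N(0,c)|\le x\}^r$. Since $r$ is arbitrary, $R_K/v^{1/2}\to\infty$ in probability, and so $\omega\to0$. □

*Proof of Lemma 3.* For use in Theorem 4(i), we allow $U(\hat\beta^o)=z+w$, and add $\|w\|_{(m)}$ to the definitions of both $e(\lambda)$ and $B(\lambda)$. The lemma itself is the case $w=0$.

*Step 1: a comparison bound.* Let $b_1,b_2$ be as in Condition 1 and supported in a set $T$ with $|T|\le2K$. Restrict all vectors to $T$. Suppose that $c_1,c_2,h_1,h_2$ satisfy

$$(h_2-h_1)'(c_1-c_2)\le\gamma\|c_1-c_2\|^2,\qquad0\le\gamma<\phi.\tag{A2}$$

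Put $x=\|b_1-b_2\|$ and $\Delta=\sum_{i=1}^2\{\|b_i-c_i\|+\|U(b_i)-h_i\|\}$. In the first inequality of Condition 1, replace $b_1-b_2$ by $c_1-c_2$, and then $U(b_2)-U(b_1)$ by $h_2-h_1$. This gives

$$\phi x^2\le\Phi x\Delta+\Delta(x+\Delta)+\gamma(x+\Delta)^2.$$

If $x>\Delta$, it follows that $(\phi-\gamma)x\le(\Phi+2+3\gamma)\Delta$. In all cases, therefore,

$$\|b_1-b_2\|\le C\Delta,\tag{A3}$$

with $C$ depending also on $\gamma$.

*Step 2: two sets for which (A2) holds.* Let $G_\lambda\subset\mathbb R^2$ consist of the pairs $(b_j,U_j)$ allowed by (2.2). Along $G_\lambda$, the quantity $U_j+b_j/(a-1)$ is nondecreasing in $b_j$. Thus (A2) holds with $\gamma=1/(a-1)$ when all coordinate pairs of $(c_1,h_1)$ and $(c_2,h_2)$ lie in $G_\lambda$.

Also let

$$H(s,t)=\{(0,h):|h|\le t\}\cup\{(c,0):|c|\ge s\}.$$

For pairs in $H(s,t)$, (A2) holds with $\gamma=t/s$. Indeed, a coordinate contributes only if exactly one of its two values of $c$ is nonzero, and then it contributes at most $t|c|\le(t/s)c^2$. Note that $H(a\lambda,\lambda)\subset G_\lambda$ and $q/a=1/(a-1)<\phi$.

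*Step 3: rounding.* Round a number $b$ to zero if $|b|\le a\lambda/2$, and to $\mathrm{sgn}(b)\max(|b|,a\lambda)$ otherwise. This moves it by $\psi_\lambda(b)$.

Let $c$ be the rounding of $b=\hat\beta_\lambda$. Set $h_j=U_j(b)$ if $c_j=0$, and $h_j=0$ otherwise. In the second case $|U_j(b)|\le(a\lambda-|b_j|)_+=\psi_\lambda(b_j)$. Thus $(b,U(b))$ is moved into $H(a\lambda,\lambda)$, with a contribution to $\Delta$ of at most $2D(\lambda)$.

For the oracle estimator, let $c$ be the rounding of $\hat\beta^o$ and let $h$ be $z$ truncated to $[-t,t]$. This pair lies in $H(a\lambda,t)$. If $T$ has at most $K$ indices outside $\mathcal S_T$, its contribution to $\Delta$ is at most $B(\lambda)+N_K(t)$.

*Step 4: the upper bounds.* Take $T=\mathcal S_T\cup\mathrm{supp}(\hat\beta_\lambda)$. Comparing the unrounded solution with the rounded oracle in $G_\lambda$, with $t=\lambda$, gives (3.2) by (A3). Comparing the two rounded pairs in $H(a\lambda,q\lambda)$, with $t=q\lambda$, gives (3.4).

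If $\mu\le\lambda\le q\mu$, the rounded solutions at $\mu$ and $\lambda$ both lie in $H(a\mu,q\mu)$. Taking $T$ to be the union of the supports of $\hat\beta_\mu$ and $\hat\beta_\lambda$ gives (3.5).

*Step 5: the lower bound.* Let $b=\hat\beta_\lambda$. By Condition 1, $\|U(b)-z\|_{(m)}\le(\Phi+1)e(\lambda)$. Since $|U_j(b)|\le\lambda$ for all $j$, this also bounds $N_m(\lambda)$.

By (2.2), $\psi_\lambda(b_j)\le(a-1)|U_j(b)|$, and $z$ vanishes on $\mathcal S_T$. Outside $\mathcal S_T$ we have $\psi_\lambda(b_j)\le|b_j-\hat\beta_j^o|$. Hence $D(\lambda)\le Ce(\lambda)$.

Finally, $\psi_\lambda$ is Lipschitz with constant one, so $B(\lambda)\le D(\lambda)+e(\lambda)$. This proves (3.3). □

*Proof of Lemma 4.* Put $\delta=2/\{(1-1/q)L^{1/2}\}$. We first show that

$$N_K(q\lambda)\le\delta N_m(\lambda)\qquad(\lambda>0).\tag{A4}$$

Let $k$ be the smaller of $K$ and the number of $j$ with $|z_j|>q\lambda$. There is nothing to prove if $k=0$. Otherwise $R_k>q\lambda$ and $N_K(q\lambda)\le k^{1/2}R_k$, while

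$$N_m(\lambda)\ge(Lk)^{1/2}(R_{Lk}-\lambda)\ge(Lk)^{1/2}(\theta-1/q)R_k.$$

This proves (A4).

Let $C_1\ge1$ be a constant valid throughout Lemma 3, and choose $L$ so that $2C_1^3\delta\le1$. By (A4) and (3.3), $N_K(q\lambda)\le C_1\delta e(\lambda)$. Substitution in (3.4) gives

$$e(\lambda)\le2C_1\{B(\lambda)+D(\lambda)\}.\tag{A5}$$

The functions $\psi_\lambda$ and $B(\lambda)$ are nondecreasing in $\lambda$. Applying (3.2) at $q\mu$ and then (A5) at $\mu$, we obtain

$$e(q\mu)\le C_1B(q\mu)+C_1^2\delta e(\mu)\le(C_1+1)B(q\mu)+D(\mu).$$

The coefficient of $D(\mu)$ here is one. Consequently, for $q\mu<\lambda$,

$$\|\hat\beta_\lambda-\hat\beta_{q\mu}\|-D(\mu)\le e(\lambda)+(C_1+1)B(\lambda).$$

With (3.3), this proves $\mathrm{PC}_\lambda\le Ce(\lambda)$.

For the second assertion, we use $D(\lambda)\le\mathrm{PC}_\lambda$ and $B(\mu)+D(\mu)\le Ce(\mu)$ in three cases.

*Case 1: $\lambda\le\mu$.* Apply (A5) and $B(\lambda)\le B(\mu)$.

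*Case 2: $\mu<\lambda\le q\mu$.* By (3.5), $e(\lambda)\le e(\mu)+C\{D(\lambda)+D(\mu)\}$.

*Case 3: $\lambda>q\mu$.* Put $x=\|\hat\beta_\lambda-\hat\beta_{q\mu}\|$, so that $x\le\mathrm{PC}_\lambda+D(\mu)$. We have

$$D(q\mu)\le\|\psi_\lambda(\hat\beta_{q\mu})\|\le D(\lambda)+x.$$

Applying (3.5) to $\mu$ and $q\mu$ gives $e(\lambda)\le e(\mu)+x+C\{D(\lambda)+x+D(\mu)\}$.

In each case $e(\lambda)\le C\{\mathrm{PC}_\lambda+e(\mu)\}$. □

*Proof of Corollary 1.* Under (3.1), the inequalities of Condition 1 hold for all vectors with at most $K$ nonzero entries. Uniqueness follows from (A3) with $\Delta=0$.

Solutions satisfy $b'U(b)\ge0$, so $\|Xb\|\le\|Y\|$ and they are bounded. Their graph is closed, so the path is continuous. Thus $\mathrm{PC}_\lambda$ is lower semicontinuous. It is also nondecreasing for $\lambda\ge\max_j|U_j(0)|$, so its minimum is attained, as stated in §2.

For existence, let $t=R_1$ if the signal is separated and $t=R_{d_0}$ otherwise. In the first case $\hat\beta^o$ itself solves (2.2) at $\lambda_0=t$. For all remaining $\lambda\ge\lambda_0$, put $s=\lambda-t>0$. In both cases fewer than $d_0$ scores exceed $t$ in magnitude, $\psi_\lambda(\hat\beta^o_j)\le as$, and $N_K(\lambda)\le d_0^{1/2}s$.

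Minimise (2.1) over all sets $T\supset\mathcal S_T$ of size $K$ and all $b$ supported in $T$. The minimiser satisfies (2.2) on $T$. The proof of (3.2) uses only those coordinates, so

$$\|b-\hat\beta^o\|\le Cd_0^{1/2}s.\tag{A6}$$

Suppose that $j\in T\setminus\mathcal S_T$, $b_j\ne0$ and $|z_j|\le t$. Then either $|b_j|>\lambda\ge s$, or $|U_j(b)|=\lambda$ and hence $|U_j(b)-z_j|\ge s$. By (A6) and Condition 1, there are at most $Cd_0$ such indices. If $K/d_0$ is large enough, some index in $T\setminus\mathcal S_T$ therefore has a zero coefficient.

If $|U_j(b)|>\lambda$ for some $j\notin T$, exchanging $j$ with that index would lower the minimum. Hence $b$ solves (2.2) in every coordinate. The remaining assertions follow from (3.6) and the solution at $\lambda_0$, using (A6) when the signal is not separated. □

*Proof of Theorem 3.* (i) Take $q=(1+a\phi)/2$, so that $q>1$ and $q/a<\phi$. The proofs of (3.3), (3.4) and (A4) remain valid. Hence (A5) holds on $\mathcal E(\theta,L)$. With $C_2=2C_1$, minimise

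$$Q_\lambda=C_2D(\lambda)+\max_{\mu\in\Lambda,\ \mu\le\lambda}\{\|\hat\beta_\lambda-\hat\beta_\mu\|-C_2D(\mu)\}_+.$$

By (A5) and (3.3), $Q_\lambda\le C_2D(\lambda)+e(\lambda)+C_2B(\lambda)\le Ce(\lambda)$.

If $\lambda\le\mu$, then $e(\lambda)\le Q_\lambda+C_2B(\mu)$. If $\lambda>\mu$, then $e(\lambda)\le e(\mu)+Q_\lambda+C_2D(\mu)$. Both conclusions of Lemma 4 thus hold for $Q_\lambda$, and (3.6) follows.

(ii) Choose $1<r_1<r_2$ and $r$ with $a\phi r_2<r<1$. Take distinct values $\lambda_1,\dots,\lambda_d$ between $r_1(2\phi\log d/n)^{1/2}$ and $r_2(2\phi\log d/n)^{1/2}$. The candidates are zero, at a sufficiently large $\lambda$, and the least squares fit on covariate $j$ whenever it solves (2.2) at $\lambda_j$.

Let $P_0$ be the law under $\beta=0$. Let $P_j$ be the law when the only nonzero coefficient is $\beta_j=r\{2\log d/(n\phi)\}^{1/2}$. Under $P_0$ the oracle estimator is zero, so it is a candidate. Under $P_j$, we have $R_1\le\lambda_j\le|\hat\beta^o_j|/a$ with probability tending to one, uniformly in $j$, so it is again a candidate.

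The mixture of the $P_j$ cannot be distinguished from $P_0$. This is classical (Ingster, 1997), and a short proof follows. The likelihood ratio is

$$W=d^{-1}\sum_j\exp(\tau g_j-\tau^2/2),$$

where $\tau=r(2\log d)^{1/2}$ and the $g_j$ are independent $N(0,1)$ under $P_0$. For independent centred variables and $1<p\le2$, we have $E|\sum_jV_j|^p\le2\sum_jE|V_j|^p$ (von Bahr & Esseen, 1965). Choosing $p$ with $pr^2<1$ gives

$$E|W-1|^p=O\{d^{(p-1)(pr^2-1)}\}\to0.$$

A selector that succeeds under $P_0$ therefore returns zero with probability tending to one under the mixture. It then does so under some sequence $P_{j_n}$, and there it fails.

(iii) A selector that succeeds under $\beta=0$ returns zero with probability tending to one. By contiguity, it also does so under $\beta=(tn^{-1/2},0,\dots,0)'$ for each fixed $t$, and hence along some sequence $t_n\to\infty$. Along that sequence $|\hat\beta^o_1|\ge aR_1$ with probability tending to one, so the nonzero oracle estimator lies on the path. □

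*Proof of Theorem 4.* (i) Lemma 3 was proved with $\|w\|_{(m)}$ included in $e$ and $B$. The proof of Lemma 4 is unchanged by that inclusion.

(ii) Let $R_k^*$ be computed from $z^*$, and put $\Delta=\max_j|z_j-z_j^*|$. Then $|R_k-R_k^*|\le\Delta$ for all $k$. Fix $\theta^*\in(\theta,1)$. If $z^*$ satisfies $\mathcal E(\theta^*,L)$ and $(\theta^*-\theta)R_K^*\ge2\Delta$, then $z$ satisfies $\mathcal E(\theta,L)$. Both requirements hold with probability tending to one, by Lemma 2 and the fact, shown in its proof, that $R_K^*/v^{1/2}\to\infty$ in probability. Now apply Lemma 4.

(iii) The set $G_t$ for the lasso is monotone, so (A2) holds in it with $\gamma=0$. For $\mu\le t\le2\mu$, move $(b_j,U_j)\in G_\mu$ into $G_t$ as follows. If $|b_j|\le\mu$, replace $b_j$ by zero; otherwise replace $U_j$ by $t\,\mathrm{sgn}(b_j)$. The change is at most $\psi_\mu(b_j)$.

Move the oracle pair into $G_t$ in a similar way. On $\mathcal S_T$, use $(0,0)$ if $|\hat\beta^o_j|\le t$ and $(\hat\beta^o_j,t\,\mathrm{sgn}\,\hat\beta^o_j)$ otherwise. Outside $\mathcal S_T$, truncate $z_j$ to $[-t,t]$. The contribution to $\Delta$ is at most $2B(t)+N_K(t)$.

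Comparing the solution at $\lambda$ with the oracle in $G_\lambda$ gives (3.2) by (A3). Comparing them in $G_{2\lambda}$ gives (3.4), since $B(2\lambda)\le2B(\lambda)$. Comparing the solutions at $\mu$ and $\lambda$ in $G_\lambda$ gives (3.5). Step 5 gives (3.3), because $\psi_\lambda(b_j)\le|U_j(b)|$.

The new $\psi_\lambda$ is also Lipschitz with constant one and nondecreasing in $\lambda$. Lemma 4 and Theorem 2 therefore follow as before. □

## References

Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comp. Math. Math. Phys.* **24**, 181–2.

Bauer, F. & Reiß, M. (2008). Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* **24**, 055009.

Belloni, A., Chernozhukov, V. & Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* **98**, 791–806.

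Birgé, L. & Massart, P. (2007). Minimal penalties for Gaussian model selection. *Prob. Theory Rel. Fields* **138**, 33–73.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities.* Oxford: Oxford University Press.

Boucheron, S. & Thomas, M. (2012). Concentration inequalities for order statistics. *Electron. Commun. Prob.* **17**, no. 51.

Chichignoud, M., Lederer, J. & Wainwright, M. J. (2016). A practical scheme and fast algorithm to tune the lasso with optimality guarantees. *J. Mach. Learn. Res.* **17**. arXiv:1410.0247.

Ding, J., Eldan, R. & Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Prob.* **43**, 3468–93.

Fan, J. & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–60.

Fan, Y. & Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. R. Statist. Soc.* B **75**, 531–52.

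Feng, L. & Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* **47**, 3069–98.

Goldenshluger, A. & Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–32.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Meth. Statist.* **6**, 47–69.

Kindermann, S. & Neubauer, A. (2008). On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging* **2**, 291–9.

Lederer, J. & Vogt, M. (2021). Estimating the lasso's effective noise. *J. Mach. Learn. Res.* **22**. arXiv:2004.11554.

Leeb, H. & Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Economet.* **142**, 201–11.

Raskutti, G., Wainwright, M. J. & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Info. Theory* **57**, 6976–94.

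Sardy, S., van Cutsem, M. & van de Geer, S. (2026). The pivotal information criterion. arXiv:2603.04172.

von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Wang, H., Li, B. & Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. *J. R. Statist. Soc.* B **71**, 671–83.

Wang, H., Li, R. & Tsai, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika* **94**, 553–68.

Wang, L., Kim, Y. & Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Ann. Statist.* **41**, 2505–36.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Nat. Acad. Sci.* **102**, 14150–4.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.
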